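# An Elementary Proof of the Convergence Rates for Contrastive Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive functional principal component analysis (CFPCA) estimates the leading eigenpairs of a weighted difference of two covariance operators. The main theorem of Zhang and Li (2025) bounds the expected errors by $O(N^{-1/2})+O(M^{-1/2})$ for iid samples of $N$ foreground and $M$ background curves. It assumes fully observed, mean-zero curves with finite fourth moments, and distinct nonnegative leading eigenvalues. The standard route to such rates uses the min–max principle, Weyl's inequality and a $\sin\theta$ theorem. We give a complete proof that calls on none of these. Evaluating the population and sample objectives at each other's maximizer gives one two-sided inequality, which controls an eigenvalue and its eigenfunction together. Subtracting that component and repeating proves the theorem.

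## Introduction

When the observations are curves, principal components summarize their variation by a few eigenfunctions of the covariance operator. Under a fourth moment condition, sample eigenfunctions belonging to simple eigenvalues converge at the parametric rate (Dauxois, Pousse, and Romain 1982; Bosq 2000).

With two groups, one may instead seek variation that is strong in a foreground group and weak in a background group. Abid et al. (2017) did this for vectors by diagonalizing a difference of covariance matrices. Zhang and Li (2025) extended the method to curves, and their Theorem 1 shows that the parametric rate persists.

The simplest existing proof that we know of starts from a variance bound for the sample covariance and takes three further steps. A dimension count gives the min–max principle. That principle gives the eigenvalue inequality of Weyl (1912). Weyl's inequality and an expansion in a complete eigenbasis then give a $\sin\theta$ bound for eigenfunctions (Bosq 2000, Lemma 4.3; Horváth and Kokoszka 2012, Lemma 2.3; see also Davis and Kahan 1970; Yu, Wang, and Samworth 2015). This route is still in use for indefinite kernels (Holzmann and Wilk 2026), and it is our benchmark. Zhang and Li's own proof is in a separate supplement, which we have not examined.

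Two earlier works are closest to our argument. Vu and Lei (2012) bound the error in the *first* eigenvector by comparing the population and sample objectives. Liao et al. (2024) follow numerical errors through the deflation procedure of Hotelling (1933). They obtain a recursion of the same form as ours, using the Weyl and Davis–Kahan theorems and a smallness condition on the error.

Our observation is that deflation needs neither theorem and no smallness condition. Written in two-sided form, the comparison used by Vu and Lei bounds exactly the two errors that one deflation step introduces. The ingredients are therefore known, and the contribution is to combine them into a proof that needs no outside perturbation result.

A two-dimensional example shows why deflation helps. Let $C$ have eigenvalues $2$ and $1$ with eigenfunctions $v_1,v_2$, and let the estimates $\widehat v_1,\widehat v_2$ be this pair rotated by an angle $\theta$. Then $\langle C\widehat v_2,\widehat v_2\rangle=1+\sin^2\theta$, so the population objective rewards the error in $\widehat v_2$. Once the first component is subtracted from $C$, the value becomes $1-\sin^2\theta$, and the loss in the objective measures the error.

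The Method section defines the estimator and deflation. The Theory section states the rate theorem and an optional refinement of its constants. The Discussion compares our argument with the benchmark, and the Supplement at the end gives the full proofs.

## Method

Curves belong to the real space $L^2(I)$, where $I$ is an interval of positive length. We identify an integral operator with its kernel in $L^2(I\times I)$, whose inner product and norm are $\langle\cdot,\cdot\rangle_{\mathcal S}$ and $\|\cdot\|_{\mathcal S}$. Write $f\otimes f$ for the kernel $f(t)f(s)$. By Fubini's theorem,

$$\langle A,f\otimes f\rangle_{\mathcal S}=\langle Af,f\rangle,\qquad \langle f\otimes f,g\otimes g\rangle_{\mathcal S}=\langle f,g\rangle^2. \tag{1}$$

Let $x_1,\dots,x_N$ be iid copies of a mean-zero curve $x$, and let $y_1,\dots,y_M$ be iid copies of a mean-zero curve $y$. The two groups need not be independent of each other. Put $C_x=\mathbb E[x\otimes x]$ and $C_x^N=N^{-1}\sum_i x_i\otimes x_i$, and define $C_y$ and $C_y^M$ likewise. We also allow each group to be centered at its sample mean first. For fixed $\alpha\ge0$, set

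$$C=C_x-\alpha C_y,\qquad \widehat C=C_x^N-\alpha C_y^M .$$

The contrastive components $v_1,v_2,\dots$ maximize $\langle Cf,f\rangle$ successively over unit curves orthogonal to the earlier components. Equivalently, they are orthonormal eigenfunctions for the largest eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, counted with multiplicity. We use only this defining property:

$$Cv_j=\lambda_jv_j,\qquad \langle Ch,h\rangle\le\lambda_j\|h\|^2\quad\text{for } h\perp v_1,\dots,v_{j-1}. \tag{2}$$

The estimates $(\widehat\lambda_j,\widehat v_j)$ satisfy (2) with $\widehat C$ in place of $C$. Ties may be resolved in any measurable way. Since $\widehat C$ has finite rank, its null space is infinite-dimensional, so $\widehat\lambda_j\ge0$ for every $j$ even when $\widehat C$ is indefinite.

Deflation subtracts the components already found. With $P_j=v_j\otimes v_j$ and $\widehat P_j=\widehat v_j\otimes\widehat v_j$, define

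$$A_j=C-\sum_{k<j}\lambda_kP_k,\qquad \widehat A_j=\widehat C-\sum_{k<j}\widehat\lambda_k\widehat P_k,\qquad D_j=\widehat A_j-A_j. \tag{3}$$

In particular, $D_1=\widehat C-C$. Deflation is only a device in the proof and does not change the estimator.

## Theory

Let $\widehat p_j=\operatorname{sign}\langle\widehat v_j,v_j\rangle$, where $\operatorname{sign}(0)$ may be any of $-1,0,1$. Write $\delta_j=\lambda_j-\lambda_{j+1}$ and

$$r_{N,M}=\sqrt{\mathbb E\|x\|^4/N}+\alpha\sqrt{\mathbb E\|y\|^4/M}.$$

The following is Theorem 1 of Zhang and Li (2025), with their $L^4$ hypothesis written in its usual meaning as a moment condition.

**Theorem 1.** *Suppose that $\mathbb E\|x\|^4$ and $\mathbb E\|y\|^4$ are finite and that $\lambda_1>\cdots>\lambda_L>\lambda_{L+1}\ge0$. Then, for $j=1,\dots,L$,*

$$\mathbb E\|\widehat p_j\widehat v_j-v_j\|=O(N^{-1/2})+O(M^{-1/2}),$$

$$\mathbb E\Big[\sup_{1\le j\le L}|\widehat\lambda_j-\lambda_j|\Big]=O(N^{-1/2})+O(M^{-1/2}).$$

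The proof bounds both expectations by $Kr_{N,M}$ for all $N,M\ge1$, where $K$ depends only on $\lambda_1,\dots,\lambda_{L+1}$.

This $K$ can grow quickly with $L$. That does not affect Theorem 1, in which $L$ is fixed. The growth can also be removed by making the same comparison at a different pair of curves. Let $\gamma_1=\delta_1$ and $\gamma_j=\min(\delta_{j-1},\delta_j)$ for $j\ge2$, and let $\|\cdot\|_{\mathcal L}$ be the operator norm.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every sample and $j=1,\dots,L$,*

$$|\widehat\lambda_j-\lambda_j|\le\|\widehat C-C\|_{\mathcal L},\qquad \|\widehat p_j\widehat v_j-v_j\|\le\frac{4}{\gamma_j}\|\widehat C-C\|_{\mathcal L}.$$

*Hence the two expectations in Theorem 1 are at most $8r_{N,M}/\gamma_j$ and $2r_{N,M}$, respectively.*

These bounds are classical, with the better constant $2\sqrt2$ in place of $4$. Our proof takes the two test curves from the usual Courant–Fischer proof of Weyl's inequality and shows that they also locate the eigenfunction. We have not seen that last step elsewhere. Theorem 1 does not depend on Theorem 2.

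## Discussion

Table 1 compares the proof of Theorem 1 with the benchmark.

| Task | Benchmark | This proof |
|---|---|---|
| Match the $j$-th sample and population components | Dimension count and min–max principle | Subtraction and the triangle inequality |
| Bound the eigenvalue error | Weyl's inequality | Inequality (5) |
| Bound the eigenfunction error | Weyl's inequality, a residual estimate and an eigenbasis expansion | Inequality (5) again |
| Bound the sampling error | Variance of a mean | Variance of a mean |

Table 1: What each proof of Theorem 1 requires.

The benchmark is not long when written out, so the gain lies mainly in what must be proved along the way. Our proof only ever compares two maxima over the same unit sphere. It intersects no subspaces and needs no separate argument for eigenfunctions. Three points concern its scope.

**Moment condition:** The $L^4$ hypothesis cannot be read as a condition on individual paths only. Take $y=0$ and $x=\xi e$, where $e$ is a bounded unit curve and $\xi$ is symmetric with $\mathbb P(\xi^2>t)=t^{-3/2}$ for $t\ge1$. Then $\widehat\lambda_1$ is the average of the $\xi_i^2$, whose error has order $N^{-1/3}$ by the stable limit theorem.

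**Latent model:** Suppose that the fourth moments are finite and $C_x-C_y=\sum_{l\le L}\sigma_l^2\,w_l\otimes w_l$, with orthonormal $w_l$ and $\sigma_1>\dots>\sigma_L>0$. Theorem 1 with $\alpha=1$ then gives the same rate for recovering each $w_l$, which is the conclusion of Zhang and Li's second theorem.

**Discretization:** Their third theorem concerns curves observed on a grid. We do not treat it here.

## Supplement

### Proof of Theorem 1

**Compare.** Fix $j\le L$ and put $c=\langle\widehat v_j,v_j\rangle$. By (1), $P_j$ and $\widehat P_j$ have norm one, and

$$\|\widehat p_j\widehat v_j-v_j\|^2\le2-2|c|\le2-2c^2=\|\widehat P_j-P_j\|_{\mathcal S}^2. \tag{4}$$

Let $h$ be the part of $v_j$ orthogonal to $\widehat v_1,\dots,\widehat v_{j-1}$, and let $h'$ be the part of $\widehat v_j$ orthogonal to $v_1,\dots,v_j$. Then $\|h\|^2\le1$ and $\|h'\|^2\le1-c^2$. Since $\widehat\lambda_j\ge0$ and $\lambda_{j+1}\ge0$, (2) and (3) give

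$$\langle\widehat A_j,P_j\rangle_{\mathcal S}=\langle\widehat Ch,h\rangle\le\widehat\lambda_j,\qquad \langle A_j,\widehat P_j\rangle_{\mathcal S}=\lambda_jc^2+\langle Ch',h'\rangle\le\lambda_j-\delta_j(1-c^2).$$

As $\langle A_j,P_j\rangle_{\mathcal S}=\lambda_j$ and $\langle\widehat A_j,\widehat P_j\rangle_{\mathcal S}=\widehat\lambda_j$, these two bounds say that

$$\boxed{\ \langle D_j,P_j\rangle_{\mathcal S}\ \le\ \widehat\lambda_j-\lambda_j\ \le\ \langle D_j,\widehat P_j\rangle_{\mathcal S}-\frac{\delta_j}{2}\|\widehat P_j-P_j\|_{\mathcal S}^2.\ } \tag{5}$$

Apply the Cauchy–Schwarz inequality to each inner product in (5), and then to their difference $\langle D_j,\widehat P_j-P_j\rangle_{\mathcal S}$. This gives

$$|\widehat\lambda_j-\lambda_j|\le\|D_j\|_{\mathcal S},\qquad \|\widehat P_j-P_j\|_{\mathcal S}\le\frac{2}{\delta_j}\|D_j\|_{\mathcal S}. \tag{6}$$

**Subtract.** By (3), $D_{j+1}=D_j-(\widehat\lambda_j-\lambda_j)\widehat P_j-\lambda_j(\widehat P_j-P_j)$. Hence, by (6),

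$$\|D_{j+1}\|_{\mathcal S}\le2(1+\lambda_j/\delta_j)\,\|D_j\|_{\mathcal S}.$$

Iterate this bound and use (4) and (6). For every sample, all the errors in Theorem 1 are then at most $K_0\|\widehat C-C\|_{\mathcal S}$, where $K_0$ depends only on $\lambda_1,\dots,\lambda_{L+1}$.

**Average.** This step is the standard variance computation. The kernels $x_i\otimes x_i-C_x$ are iid with mean zero, so the cross terms vanish and

$$\mathbb E\|C_x^N-C_x\|_{\mathcal S}^2=\frac{\mathbb E\|x\|^4-\|C_x\|_{\mathcal S}^2}{N}\le\frac{\mathbb E\|x\|^4}{N}.$$

Centering at the sample mean, if used, subtracts $\bar x\otimes\bar x$ from $C_x^N$. The expected norm of that term is $\mathbb E\|x\|^2/N\le\sqrt{\mathbb E\|x\|^4/N}$. The same bounds hold for $y$. With or without centering, Jensen's inequality and the triangle inequality therefore give

$$\mathbb E\|\widehat C-C\|_{\mathcal S}\le2r_{N,M}. \tag{7}$$

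Both expectations in Theorem 1 are thus at most $2K_0r_{N,M}$. ∎

### Proof of Theorem 2

Fix $j\le L$, and write $D=\widehat C-C$ and $\varepsilon=\|D\|_{\mathcal L}$. A homogeneous system of $j-1$ linear equations in $j$ unknowns has a nonzero solution. Hence there are unit curves $f$ and $g$ with

$$f\in\operatorname{span}(v_1,\dots,v_j),\qquad f\perp\widehat v_1,\dots,\widehat v_{j-1},$$

$$g\in\operatorname{span}(\widehat v_1,\dots,\widehat v_j),\qquad g\perp v_1,\dots,v_{j-1}.$$

Put $a=\langle f,v_j\rangle$ and $b=\langle g,v_j\rangle$. Expanding $f$ and $g$ in their spans gives the two lower bounds below. Applying (2) to $g-bv_j$, and its sample version to $f$, gives the two upper bounds:

$$\langle Cf,f\rangle\ge\lambda_j+\gamma_j(1-a^2),\qquad \langle\widehat Cg,g\rangle\ge\widehat\lambda_j,$$

$$\langle Cg,g\rangle\le\lambda_j-\gamma_j(1-b^2),\qquad \langle\widehat Cf,f\rangle\le\widehat\lambda_j.$$

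Subtracting yields the counterpart of (5):

$$\langle Df,f\rangle+\gamma_j(1-a^2)\ \le\ \widehat\lambda_j-\lambda_j\ \le\ \langle Dg,g\rangle-\gamma_j(1-b^2). \tag{8}$$

In particular, $|\widehat\lambda_j-\lambda_j|\le\varepsilon$.

Now compute $\langle f,g\rangle$ by expanding first $f$ and then $g$ in its span. Each time only the $j$-th term survives, so

$$\langle f,g\rangle=\langle f,v_j\rangle\langle g,v_j\rangle=\langle f,\widehat v_j\rangle\langle g,\widehat v_j\rangle. \tag{9}$$

Let $s=\sqrt{1-\langle f,g\rangle^2}$. By (9), $s^2=1-a^2b^2\le(1-a^2)+(1-b^2)$. Comparing the two ends of (8) gives

$$\gamma_js^2\le\langle D(g-f),g+f\rangle\le\varepsilon\|g-f\|\,\|g+f\|=2\varepsilon s,$$

so $s\le2\varepsilon/\gamma_j$.

By (9) again, both $\langle f,v_j\rangle^2$ and $\langle f,\widehat v_j\rangle^2$ are at least $1-s^2$. The parts of $v_j$ and $\widehat v_j$ orthogonal to $f$ therefore have norm at most $s$, and so $|\langle\widehat v_j,v_j\rangle|\ge(1-s^2)-s^2$. The first inequality in (4) now gives

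$$\|\widehat p_j\widehat v_j-v_j\|\le2s\le4\varepsilon/\gamma_j.$$

The bounds in expectation follow from $\varepsilon\le\|D\|_{\mathcal S}$ and (7). ∎
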